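# READING GENERALIZATION OFF THE DEGREES OF AN NNK GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Non Negative Kernel regression (NNK) lets the data decide how many neighbors each point receives. We ask whether a neighborhood graph that turns out to be sparse is, by itself, evidence that the leave one out error computed on it is accurate. We show that it is. A graph on $N$ points with observed mean degree $\bar k$ certifies its leave one out error to within order $\sqrt{(1+\bar k)/N}$, with Gaussian tails. Nothing is assumed about the distribution, the dimension, or the degrees that other samples would produce. More precisely, we compute a confidence interval from the observed degree sequence. At failure probabilities of order $1/\log N$ or less, its width is optimal up to a constant for every degree sequence, over a class of rules that includes NNK and sparse coding. We also treat NNK with nearest neighbor initialization, and show that a published bound based on the expected degree is false.

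***Index Terms***— Leave one out, polytope interpolation, neighborhood graphs, data dependent bounds, sample compression.

## 1. INTRODUCTION

The leave one out (LOO) error of a local method is available as soon as its neighborhood graph is built. For $k$-nearest neighbor (KNN) rules, its accuracy was established by Rogers and Wagner [1] and by Devroye and Wagner [2], and refined in [3]. Bax, Weng and Tian [4] obtained a dimension free interval of order $\sqrt{(k+\log N)/N}$ around a different estimator. All of these results fix the number of neighbors in advance. Stability bounds such as [5, 6] also need prior knowledge of how the algorithm behaves on samples that were never drawn.

NNK [7] selects neighbors by solving an optimization problem, so its sparsity is known only afterwards. The sparsity is also fragile: removing one training point can raise almost every degree from at most four to about $N$. Shekkizhar and Ortega [8, Theorem 2] proposed to capture this adaptivity by substituting the expected number of neighbors for $k$ in the inequality of [2]. That expectation is unknown to the user, and we show that the substitution is invalid. What the user has is one graph. *What does that graph alone certify about the LOO error?*

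The closest results of this a posteriori kind concern stable compression [9, 10], where risk is bounded through the observed size of a compression set. There, one set must serve all queries. NNK uses a different set for each query, and together these sets typically cover the training data, which makes compression bounds vacuous.

This paper answers the question with an exponential inequality in the observed degrees (Theorem 1) and a matching lower bound for every degree sequence (Theorem 2). The difficulty is that a neighborhood depends both on the points it contains and on the absence of points that would displace them, and the graph shows only the former. Our proof borrows two tools from complexity theory. One is the random ordering argument of Paturi, Pudlák and Zane [11], which Smal and Talebanfard [12] used to sharpen a prediction bound of Meir and Wigderson [13]. The other is to fix coordinates until a distribution is well spread, as in [14]. We use the second tool to charge the absent points to the visible ones.

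## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

An example $z$ consists of an input $\boldsymbol x$, a label $y$, and an independent uniform tag that breaks ties. The training set $\mathcal D=\{Z_1,\dots,Z_N\}$, $N\ge2$, is drawn i.i.d. from an arbitrary law $\mu$, and $\mathcal D^i=\mathcal D\setminus\{Z_i\}$. All maps are measurable, and $\mathbb I$ denotes an indicator.

A *neighborhood rule* assigns to a query $z$ and a finite set $S$ a subset $\mathcal N_z(S)\subseteq S$. A *loss* $\ell(z,S)\in[0,1]$ is any function of $z$ and $\mathcal N_z(S)$. We write

$$\mathcal R_{loo}=\frac1N\sum_{i=1}^N\ell(Z_i,\mathcal D^i),\qquad \mathcal R_{gen}=\int\ell(z,\mathcal D)\,d\mu(z),\qquad \Delta=\mathcal R_{loo}-\mathcal R_{gen}.$$

The directed graph joining $Z_i$ to $\mathcal N_{Z_i}(\mathcal D^i)$ has out-degrees $\hat k_i=|\mathcal N_{Z_i}(\mathcal D^i)|$. Its mean degree and its mean degree clipped at level $u$ are

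$$\bar k=\frac1N\sum_i\hat k_i,\qquad \bar k_u=\frac1N\sum_i\min(\hat k_i,u).$$

### 2.2. NNK neighborhoods

Fix a positive semidefinite kernel with values in $[0,1]$ and feature map $\boldsymbol\phi$, chosen independently of $\mathcal D$. The NNK weights and estimate at $\boldsymbol x$ are

$$\boldsymbol\theta\in\arg\min_{\boldsymbol\theta\ge0}\Big\|\boldsymbol\phi(\boldsymbol x)-\sum_{j\in S}\theta_j\boldsymbol\phi(\boldsymbol x_j)\Big\|^2,\qquad \hat\eta(\boldsymbol x)=\frac{\sum_j\theta_jy_j}{\sum_j\theta_j},\tag{1}$$

with $0/0=0$. The plug-in classifier is $\mathbb I(\hat\eta>1/2)$. Until Section 3.3, all training points are candidates.

For a strictly positive definite kernel, such as the Gaussian, we keep only the copy of a repeated input with the smallest tag. The minimizer is then unique, and $\mathcal N_z(S)$ is its support. For other kernels, such as the cosine kernel, the residual $\boldsymbol r=\boldsymbol\phi(\boldsymbol x)-\sum_j\theta_j\boldsymbol\phi(\boldsymbol x_j)$ is still unique. There we use the minimizer of least norm and set $\mathcal N_z(S)=\{j\in S:\langle\boldsymbol r,\boldsymbol\phi(\boldsymbol x_j)\rangle=0\}$, which equals the support under strict complementarity.

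**Definition 1.** *A rule is regular if, for every query $z$,*

- *(R1) $\mathcal N_z(S)\subseteq T\subseteq S$ implies $\mathcal N_z(T)=\mathcal N_z(S)$;*
- *(R2) $\mathcal N_z(S)=\mathcal N_z(T)$ implies $\mathcal N_z(S\cup T)=\mathcal N_z(S)$.*

For a single query these conditions are familiar. They correspond to preference and non-associativity in [10], and to the nondegenerate violator spaces of [15].

**Proposition 1.** *Both versions of NNK are regular, and $\hat\eta(\boldsymbol x)$ is a function of $z$ and $\mathcal N_z(S)$.*

Proofs are given in the supplementary material.

## 3. THEORETICAL ANALYSIS OF LEAVE ONE OUT WITH NNK

### 3.1. A bound from the observed degrees

**Theorem 1.** *For every regular rule, loss and distribution, every $u\ge1$, and either sign,*

$$\mathbb E\exp\left\{\frac N{6u}\left(\pm\Delta-\frac{1+\bar k_u}{u}\right)\right\}\le\sqrt e.\tag{2}$$

The degrees in (2) are random and appear inside the expectation. To obtain an interval, define the *width* of a degree sequence by

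$$w_t(\hat k_1,\dots,\hat k_N)=\inf_{u>0}\left\{\frac{1+\bar k_u}{u}+\frac{tu}{N}\right\}.\tag{3}$$

**Corollary 1.1.** *For all $m\ge0$ and $\epsilon>0$,*

$$P\big(|\Delta|\ge\epsilon,\ \bar k\le m\big)\le2\sqrt e\,\exp\left(-\frac{N\epsilon^2}{24(1+m)}\right).\tag{4}$$

*For $\delta\in(0,1)$ and $t=\log(4\delta^{-1}\log_2N)$, with probability at least $1-\delta$,*

$$|\mathcal R_{loo}-\mathcal R_{gen}|\ \le\ 4\,w_t(\hat k_1,\dots,\hat k_N)\ \le\ 8\sqrt{\frac{(1+\bar k)\,t}{N}}.\tag{5}$$

**Remark 1.** The interval (5) is computed from the graph. It makes no reference to in-degrees or to the degrees of unseen queries, and it is valid even if the rule usually produces dense graphs. A few dense vertices cost only their share of the sample. If all but $r$ degrees are at most $m$, then $w_t\le r/N+2\sqrt{(1+m)t/N}$.

**Remark 2.** Stability under deletion, (R1), is not enough. Consider the rule that selects nothing when $|S|<N$ and everything otherwise. It satisfies (R1) and has $\bar k=0$, yet $\Delta=-1$ for the loss $\mathbb I(\mathcal N_z(S)\neq\emptyset)$.

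### 3.2. Optimality for every degree sequence

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Given integers $k_1\ge\dots\ge k_N\ge0$ and $1\le t\le N$, there are a regular rule, a distribution and a classification loss such that, with probability at least $ce^{-t/c}$, both of the following hold:*

1. *for every $i$, the $i$-th largest observed degree is at most $k_i$;*
2. *$\Delta\ge c\,w_t(k_1,\dots,k_N)$.*

**Remark 3.** Consider any interval around $\mathcal R_{loo}$ that is valid for all regular rules and whose half-width is a nondecreasing function of the sorted degrees. If its failure probability is below $ce^{-t/c}$, its half-width is at least $cw_t$ at every degree sequence. Since $w_{At}\le Aw_t$ for $A\ge1$, the first bound in (5) is optimal up to a constant whenever $e^{-N}\le\delta\le c'/\log N$, for an absolute $c'>0$.

**Remark 4.** Theorem 2 concerns the class of regular rules. For the plug-in NNK classifier itself we prove a weaker statement (Section 6.5). For $1\le m\le N$, there are a kernel and a distribution with

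$$P(\Delta=1/2,\ \bar k\le m)\ge\tfrac12(1+m)^{-3N/m}.\tag{6}$$

Thus, at constant $\epsilon$, the exponent in (4) is tight for NNK up to a factor $\log(1+m)$.

### 3.3. NNK with KNN initialization

In practice, (1) is solved over the $k$ nearest neighbors $\mathcal A_z(S)$ of the query. The rule $\mathcal N_z(\mathcal A_z(S))$ need not be regular, because deleting a rejected candidate admits a new one.

Call $Z_i$ *truncated* if this rule and the unrestricted rule select different neighbors for it in $\mathcal D^i$. This can be checked by correlating its residual with the remaining training points. Let $k_i^*=k$ if $Z_i$ is truncated, and otherwise let $k_i^*$ be its number of selected neighbors. Put $\bar k^*=\frac1N\sum_ik_i^*$.

**Theorem 3.** *For any regular rule applied to the $k$ nearest candidates, any loss that depends on the query and the selected neighbors, and all $m\ge0$ and $\epsilon>0$,*

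$$P\big(|\Delta|\ge\epsilon,\ \bar k^*\le m\big)\le3\exp\left(-\min\left\{\frac{N\epsilon^2}{800(1+m)},\ \frac{N\epsilon}{300k}\right\}\right).\tag{7}$$

**Remark 5.** When few points are truncated, the initialization costs a term of order $k/N$, and the square root term is governed by the observed NNK degrees.

### 3.4. Why the degrees must be observed

Let $\gamma$ be the largest number of distinct inputs that can share a nearest neighbor. Theorem 2 of [8] asserts, without restrictions on $k$ or on the kernel beyond its range, that

$$P(|\Delta|>\epsilon)\le2e^{-N\epsilon^2/18}+6e^{-N\epsilon^3/(108\,\mathbb E[\hat k](2+\gamma))}.\tag{8}$$

**Theorem 4.** *There is an absolute $c>0$ such that, for every large even $N$, some strictly positive definite kernel with values in $[0,1]$ has $\gamma\le4$ in its kernel distance and satisfies the following for the plug-in NNK classifier.*

*(a) With all points as candidates, there is a distribution for which $\mathbb E[\hat k]\le7$, for fresh and LOO queries alike, and $P(\Delta=1/2)\ge cN^{-5/2}$.*

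*(b) With $k=N-1$ candidates, there is a distribution for which $P(\bar k^*\le6,\ \Delta\ge1-4/N)\ge c$.*

**Remark 6.** Part (a) disproves (8), whose right side would be exponentially small in $N$. The expected degree does control the typical error, since Jensen's inequality applied to (2) gives $\mathbb E|\Delta|\le6\sqrt{(1+\mathbb E\bar k)/N}$. It does not control the tails. By (4), however, large errors almost always come with a visibly dense graph. Part (b) shows that the term involving $k$ cannot be dropped from (7).

## 4. OTHER NEIGHBORHOOD METHODS AND LOSSES

Only regularity enters Theorem 1, so the interval (5) applies to each method in Table 1. Regularity is verified in Section 6.1.

| Method | Neighborhood of a query |
|---|---|
| NNK | As in Section 2.2 |
| Sparse coding with penalty $\alpha\lVert\boldsymbol\theta\rVert_1$ | Points whose correlation with the residual is $\pm\alpha$ |
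| Greedy scans (KNN, fixed radius, occlusion pruning) | Points kept in a scan by increasing distance, where each decision uses only the query, the current point and the points already kept |

**Table 1:** Examples of regular rules.

### 4.1. Model selection

Suppose $M$ kernels, for instance from $M$ pretrained networks, are compared on one training set. Applying (5) with $\delta/M$ gives each its own half-width $W_j$. Choose the kernel that minimizes $\mathcal R_{loo,j}+W_j$. With probability at least $1-\delta$, its risk is at most $\min_j(\mathcal R_{gen,j}+2W_j)$. Candidates with dense graphs therefore affect the guarantee for a sparse candidate only through $\log M$.

### 4.2. Distance between datasets

The optimal value of (1) lies in $[0,1]$ and is a loss in our sense. For this loss, $\mathcal R_{gen}$ is the limit of the reconstruction distance $NNK(\mathcal D_1|\mathcal D)$ of [8] as a fresh sample $\mathcal D_1$ from $\mu$ grows. Hence (5) gives, from the unlabeled training graph alone, an interval for the distance to expect when there is no distribution shift.

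## 5. CONCLUSION

The degree sequence of one observed NNK graph gives a distribution free confidence interval for the risk. Over regular rules, its width is optimal at every degree sequence, up to constants and the $\log\log N$ term in $t$. We do not know whether that term can be removed, or whether the plug-in classifier admits a smaller width at small deviations. Kernels trained on the same sample are not covered.

## Supplementary material

### 6.1. Proof of Proposition 1 and regularity of related rules

*Proof.* A vector $\boldsymbol\theta\ge0$ solves (1) if and only if $\langle\boldsymbol r,\boldsymbol\phi(\boldsymbol x_j)\rangle\le0$ for all $j\in S$, with equality wherever $\theta_j>0$. These conditions persist when points outside $\mathcal N_z(S)$ are deleted. So the residual, the minimizers and the neighborhood are unchanged. This gives (R1) and the claim about $\hat\eta$.

Suppose $\mathcal N_z(S)=\mathcal N_z(T)=C$. By (R1), both problems have the solution and residual of the problem on $C$. The optimality conditions hold on $S$ and on $T$, hence on $S\cup T$, and no new point enters the neighborhood. In the strictly positive definite case, each member of $C$ also has the smallest tag among its copies in $S\cup T$. This gives (R2). □

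The same argument applies to the objective $\frac12\|\boldsymbol r\|^2+\alpha\|\boldsymbol\theta\|_1$, with the conditions $|\langle\boldsymbol r,\boldsymbol\phi(\boldsymbol x_j)\rangle|\le\alpha$. For a greedy scan, (R1) and (R2) follow by induction along the scan, since rejected points affect no decision.

The union $\mathcal N=\mathcal N^1\cup\mathcal N^2$ of two regular rules is also regular. Indeed, (R1) is immediate. Also $\mathcal N^j_z(S)=\mathcal N^j_z(\mathcal N_z(S))$, so the union determines both parts, and (R2) follows.

### 6.2. Two properties of regular rules

Fix a query and omit it from the notation. Call $C$ a *basis* if $\mathcal N(C)=C$. Call $v\notin C$ a *violator* of a basis $C$ if $\mathcal N(C\cup\{v\})\ne C$. Part (i) below is standard [15].

**Lemma 1.** *Let $\mathcal N$ be regular.*

*(i) $\mathcal N(S)=C$ if and only if $C$ is a basis, $C\subseteq S$, and $S$ contains no violator of $C$.*

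*(ii) At most $2u+1$ points $v\in\mathcal N(S)$ satisfy $|\mathcal N(S\setminus\{v\})|\le u$.*

*Proof.* In (i), necessity follows from (R1). Sufficiency follows by applying (R2) to the sets $C\cup\{v\}$, $v\in S$.

For (ii), take distinct $v,v'\in\mathcal N(S)$. Suppose that $v'\notin\mathcal N(S\setminus\{v\})$ and $v\notin\mathcal N(S\setminus\{v'\})$. By (R1), both neighborhoods equal $\mathcal N(S\setminus\{v,v'\})$. By (R2), so does $\mathcal N(S)$, which contradicts $v\in\mathcal N(S)$. Thus in every pair, one point is selected when the other is deleted. If $r$ points have the stated property, counting pairs gives $r(r-1)/2\le ru$. □

### 6.3. The main exponential inequality

For a function $f(z,S)$, write

$$f^{\rm in}=\sum_if(Z_i,\mathcal D^i),\qquad f^{\rm out}=\sum_i\int f(z,\mathcal D^i)\,d\mu(z).$$

**Lemma 2.** *Let $h$ be a loss for a regular rule $\mathcal N$, and put $g=6+6|\mathcal N|\,\mathbb I(h>0)$. For $0<\lambda\le1/6$,*

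$$\mathbb E\exp\{\lambda(h^{\rm in}-h^{\rm out})-\lambda^2g^{\rm in}\}\le1,\tag{9}$$

$$\mathbb E\exp\{\lambda(h^{\rm out}-h^{\rm in})-\lambda^2g^{\rm out}\}\le1.\tag{10}$$

*Proof.* **Step 1: reduction to the cube.** Draw $2N$ independent examples $z_i^\pm$ and an independent uniform $\sigma\in\{+,-\}^N$. Then $Z_i=z_i^{\sigma_i}$ and $Z_i'=z_i^{-\sigma_i}$ form two independent samples. Condition on the points $z_i^\pm$, which are almost surely distinct.

Define queries $q_{i,s}=z_i^{s}$ to prove (9), and $q_{i,s}=z_i^{-s}$ to prove (10). Let

$$C_{i,s}(\sigma)=\mathcal N_{q_{i,s}}\big(\{z_j^{\sigma_j}:j\ne i\}\big),$$

and let $h_{i,s}(\sigma)$ and $g_{i,s}(\sigma)$ be the corresponding values of $h$ and $g$. Put

$$W(\sigma)=\exp\sum_{i=1}^N\big(\lambda h_{i,\sigma_i}-\lambda h_{i,-\sigma_i}-\lambda^2g_{i,\sigma_i}\big).$$

The conditional expectation of $\log W$ given $Z_1,\dots,Z_N$ is the exponent in (9) or (10), respectively. By Jensen's inequality, it suffices to prove $\mathbb E_\sigma W\le1$.

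**Step 2: a spread distribution.** Among all subcubes $Q$, with $F$ denoting the set of fixed coordinates, choose one that maximizes $e^{-\lambda|F|}\mathbb E[W|Q]$. Let $J$ be its set of free coordinates, and let $\nu$ be the distribution on $Q$ proportional to $W$. Comparison with the whole cube gives

$$\mathbb E_\sigma W\le e^{-\lambda|F|}\,\mathbb E[W|Q].\tag{11}$$

If $Q'\subseteq Q$ fixes $a$ further coordinates, maximality gives

$$\nu(Q')=2^{-a}\,\frac{\mathbb E[W|Q']}{\mathbb E[W|Q]}\le(e^\lambda/2)^a.\tag{12}$$

For $i\in J$ and $\sigma\in Q$, let $B_{i,s}(\sigma)$ be the set of $j\in J\setminus\{i\}$ such that $\{z_j^+,z_j^-\}$ contains a member or a violator of $C_{i,s}(\sigma)$. This set depends on $\sigma$ only through $C_{i,s}(\sigma)$. Put $b_{i,s}=1+|B_{i,s}|$. By Lemma 1(i), for $\sigma'\in Q$,

$$C_{i,s}(\sigma')=C_{i,s}(\sigma)\iff\sigma'\text{ agrees with }\sigma\text{ on }B_{i,s}(\sigma).\tag{13}$$

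**Step 3: charging violators to neighbors.** Fix $i\in J$ and $s$. Form a random set $T$ as follows. For $j\in F$, include the point of pair $j$ prescribed by $Q$. For $j\in J\setminus\{i\}$, independently include $z_j^+$, or $z_j^-$, or neither, each with probability $1/3$.

Let $C$ be a value that $C_{i,s}$ takes on $Q$, with associated set $B$. By Lemma 1(i), the event $\mathcal N_{q_{i,s}}(T)=C$ imposes one condition on each pair in $B$. If the pair contains a member of $C$, the condition has probability $1/3$. Otherwise the pair contains exactly one violator, because $C$ is attained on $Q$, and the condition has probability $2/3$. These events are disjoint for different $C$, so

$$\sum_C2^{-|C|}(2/3)^{|B|}\le1.\tag{14}$$

Let $\alpha=\log(4/3)-1/6>0.12$, so that $e^{\alpha+\lambda}/2\le2/3$. Set

$$\xi_i=\alpha\,b_{i,\sigma_i}-|C_{i,\sigma_i}|\log2.$$

By (13), the event $\{\sigma_i=s,\ C_{i,s}=C\}$ is a subcube of $Q$ fixing $1+|B|$ further coordinates. Hence (12) and (14) give

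$$\mathbb E_\nu e^{\xi_i}\le\sum_s\sum_C2^{-|C|}(2/3)^{1+|B|}\le4/3.$$

Write $G_i=\mathbb I(h_{i,\sigma_i}>0)$. Since $\xi_iG_i\le e^{\xi_i-1}$,

$$\mathbb E_\nu\big[b_{i,\sigma_i}h_{i,\sigma_i}^2\big]\le\mathbb E_\nu[b_{i,\sigma_i}G_i]\le\frac{\log2}{\alpha}\,\mathbb E_\nu\big[|C_{i,\sigma_i}|G_i\big]+\frac4{3e\alpha}\le\mathbb E_\nu\,g_{i,\sigma_i}.\tag{15}$$

The last step uses $(\log2)/\alpha<6$ and $4/(3e\alpha)<6$.

**Step 4: revealing coordinates in random order.** On $Q$, define

$$\Xi=\sum_{i\in J}\big(\lambda h_{i,\sigma_i}-\lambda h_{i,-\sigma_i}-\lambda^2b_{i,\sigma_i}h_{i,\sigma_i}^2\big).$$

We claim that $\mathbb E[e^\Xi|Q]\le1$ under the uniform distribution. Fix an ordering $\pi$ of $J$, and put

$$\beta_{i,s}=\lambda\,b_{i,s}h_{i,s}\,\mathbb I(\text{all of }B_{i,s}\text{ precedes }i).$$

This is a function of the coordinates that precede $i$. To see this, take two points of $Q$ that agree on those coordinates. If the indicator equals one at either point, then by (13) they have the same $C_{i,s}$, and hence the same $\beta_{i,s}$. Otherwise both values are zero.

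Let $L_i=(2-e^{-\beta_{i,\sigma_i}})\,e^{-\beta_{i,-\sigma_i}}>0$. Writing $p_\pm=e^{-\beta_{i,\pm}}\le1$, the mean of $L_i$ given the preceding coordinates is

$$p_++p_--p_+p_-=1-(1-p_+)(1-p_-)\le1.$$

Therefore $\mathbb E[\prod_{i\in J}L_i\,|\,Q]\le1$ for every $\pi$.

For $\beta\ge0$ we have $\log(2-e^{-\beta})\ge\beta-\beta^2$. Indeed, both sides vanish at zero, and the derivative of the left side is $1/(2e^\beta-1)\ge(1-\beta)/(1+\beta)\ge1-2\beta$.

Now fix $\sigma$ and choose $\pi$ uniformly. The indicator in $\beta_{i,s}$ has mean $1/b_{i,s}$, so

$$\mathbb E_\pi\beta_{i,s}=\lambda h_{i,s},\qquad\mathbb E_\pi\beta_{i,s}^2=\lambda^2b_{i,s}h_{i,s}^2.$$

Thus $\Xi\le\mathbb E_\pi\sum_i\log L_i$. Jensen's inequality gives $e^\Xi\le\mathbb E_\pi\prod_iL_i$, and averaging over $Q$ proves the claim.

**Step 5: conclusion.** Each fixed coordinate contributes at most $\lambda$ to $\log W$. Together with (15), this gives $\mathbb E_\nu[\log W-\Xi]\le\lambda|F|$. Consequently,

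$$1\ge\mathbb E[e^\Xi|Q]=\mathbb E[W|Q]\;\mathbb E_\nu e^{\Xi-\log W}\ge\mathbb E[W|Q]\,e^{-\lambda|F|}\ge\mathbb E_\sigma W,$$

by Step 4, Jensen's inequality and (11). □

### 6.4. Proof of Theorem 1 and Corollary 1.1

*Proof of Theorem 1.* Apply (9) with $\lambda=1/(6u)$ and $h=\ell\,\mathbb I(|\mathcal N|<u)$. Checking the cases $|\mathcal N|<u$ and $|\mathcal N|\ge u$ gives

$$\ell-\frac{1+\min(|\mathcal N|,u)}u\le h-\lambda g.$$

Hence $h^{\rm in}-\lambda g^{\rm in}\ge N\big(\mathcal R_{loo}-(1+\bar k_u)/u\big)$.

Next fix a query $z$. If $Z_i\notin\mathcal N_z(\mathcal D)$, then $h(z,\mathcal D^i)\le\ell(z,\mathcal D)$ by (R1). Among the other indices, at most $2u+1$ have $h(z,\mathcal D^i)>0$, by Lemma 1(ii). Therefore $h^{\rm out}\le N\mathcal R_{gen}+2u+1$.

Since $\lambda(2u+1)\le1/2$, these two estimates and (9) give (2) with the plus sign. Replacing $\ell$ by $1-\ell$ gives the minus sign. □

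*Proof of Corollary 1.1.* For (4) we may assume $\epsilon\le1$. Take $u=2(1+m)/\epsilon$ and apply Markov's inequality to (2) with each sign.

For (5), take a union bound over both signs and the powers of two in $[2,N]$. With probability at least $1-2\sqrt e\,e^{-t}\log_2N\ge1-\delta$, every such $u$ satisfies

$$|\Delta|\le\frac{1+\bar k_u}u+\frac{6tu}N.$$

Given $v\in(4,N)$, choose the power of two $u\in(v/4,v/2]$. Since $\bar k_u\le\bar k_v$, we obtain $|\Delta|\le4\big((1+\bar k_v)/v+tv/N\big)$. For all other $v>0$, the right side is at least one. Taking the infimum gives the first inequality in (5). The second follows from $\bar k_u\le\bar k$. □

### 6.5. Proof of Theorem 2 and of (6)

We use two published results. For a nonnegative vector $\boldsymbol a$, let

$$H(\boldsymbol a)=\max\Big\{\sum_ba_b\tau_b:\ 0\le\tau_b\le1,\ \sum_b\tau_b^2\le t\Big\}.$$

By duality, $H(\boldsymbol a)=\inf\{\|\boldsymbol a'\|_1+\sqrt t\,\|\boldsymbol a''\|_2:\boldsymbol a'+\boldsymbol a''=\boldsymbol a\}$. Montgomery-Smith [16] proved that, for independent fair signs $\zeta_b$ and an absolute $c_0>0$,

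$$P\Big(\sum_ba_b\zeta_b\ge c_0H(\boldsymbol a)\Big)\ge c_0e^{-t/c_0}.\tag{16}$$

Daniels [17] proved that the order statistics of $N$ independent uniform variables on $[0,1]$ satisfy $X_{(i)}\ge i/(AN)$ for all $i$ with probability $1-1/A$, for $A\ge1$.

*Proof of Theorem 2.* **Blocks.** Split $1,\dots,N$ greedily into consecutive blocks. Make each block as long as possible, subject to its length being at most $k_i+1$ for every index $i$ in it. Let $\boldsymbol m=(m_1,m_2,\dots)$ be the lengths. By maximality, every $i$ in block $b+1$ satisfies $m_{b+1}\le k_i+1\le m_b$.

Write $H=H(\boldsymbol m)$ and $u=H/t$. The first $t$ blocks (all blocks, if there are fewer) have total length at least $t$ and at most $H$. Hence $u\ge1$, and $m_b\le u$ for $b\ge t$.

Moreover, $\Sigma:=\sum_{b\ge t}m_b^2\le H^2/t$. Otherwise $\tau_b=m_b\sqrt{t/\Sigma}\;\mathbb I(b\ge t)$ would be feasible, with value greater than $H$. So the sum of $k_i+1$ over indices beyond the first $t$ blocks is at most $\sum_{b\ge t}m_bm_{b+1}\le H^2/t$. Using this $u$ in (3),

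$$N\,w_t(k_1,\dots,k_N)\le\frac{(1+u)H+H^2/t}{u}+tu\le4H.\tag{17}$$

**The rule.** Let inputs be uniform on $[0,1]$ and labels be independent fair bits. For $1\le i\le N$, call $\big(\frac{i-1}{4N},\frac i{4N}\big]$ slot $i$. Let cell $b$ be the union of the slots in block $b$.

A query in cell $b$ selects the $m_b-1$ leftmost training points of that cell, or all of them if there are fewer. A query outside the cells selects nothing. This rule is regular. The prediction is the sum of the selected labels modulo two, so $\mathcal R_{gen}=1/2$.

By Daniels' theorem, with probability $3/4$ every $X_{(i)}$ lies outside the cells or in a slot $j\ge i$. Its degree is then at most $k_i$, which gives statement 1.

**The deviation.** Condition on the inputs, and let cell $b$ contain $n_b$ of them. In the LOO graph, each of its $\min(n_b,m_b)$ leftmost points selects exactly the others in that group. The members of the group therefore all err when their label sum is odd, and none errs otherwise. Every remaining point is selected by no other point, so its error is an independent fair bit. Thus $2N\Delta$ is a sum of independent fair signs whose coefficient vector $\boldsymbol a$ consists of the numbers $\min(n_b,m_b)$ and some ones. In particular, $H(\boldsymbol a)\ge1$.

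Let $\boldsymbol\tau$ attain $H(\boldsymbol m)$, let $o_b$ be the number of occupied slots in cell $b$, and put $U=\sum_b\tau_bo_b$. Since $o_b\le\min(n_b,m_b)$, we have $H(\boldsymbol a)\ge U$.

Each slot is occupied with probability at least $1-e^{-1/4}>1/5$, and these events are pairwise negatively correlated. So $\mathbb EU\ge H/5$ and $\operatorname{Var}U\le\mathbb EU$. If $H\ge80$, Chebyshev's inequality gives $P(U<H/10)\le20/H\le1/4$. Whatever the value of $H$, it follows that $H(\boldsymbol a)\ge H/80$ with probability at least $3/4$.

This event and statement 1 depend only on the inputs, and they hold together with probability at least $1/2$. By (16) and (17), with conditional probability at least $c_0e^{-t/c_0}$ we then have $\Delta\ge c_0w_t/640$. □

*Proof of (6).* Take $B=\lceil2N/m\rceil\le3N/m$ equally likely cells with nonatomic inputs and independent fair labels. Let the kernel equal $1$ on the diagonal, $1/2$ between distinct inputs of one cell, and $0$ otherwise. NNK gives equal positive weights to the other points in the query's cell, and zero weight to the rest. Hence $\mathbb E\bar k=(N-1)/B\le m/2$, and $P(\bar k\le m)\ge1/2$.

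If every cell $b$ has exactly $\lceil n_b/2\rceil$ labels equal to one, every LOO prediction is wrong and $\Delta=1/2$. Given the inputs, this has probability at least

$$\prod_b(n_b+1)^{-1}\ge(1+N/B)^{-B}\ge(1+m)^{-3N/m}.\qquad\square$$

### 6.6. Proof of Theorem 3

*Proof.* Omit the query from the notation. Let $\ell$ and $\tilde\ell$ be the loss evaluated at $\mathcal N(S)$ and at $\mathcal N(\mathcal A(S))$, respectively. Put

$$D=\mathbb I\big(\mathcal N(\mathcal A(S))\ne\mathcal N(S)\big),\qquad I=D\,\mathbb I(|\mathcal N(S)|\le k),\qquad V=N(1+\bar k^*).$$

Checking the cases $D=0$ and $D=1$ shows that $\tilde\ell=h_1+h_2-h_3$, where

$$h_1=\ell\,\mathbb I(|\mathcal N(S)|\le k),\qquad h_2=\tilde\ell D,\qquad h_3=\ell I.$$

Fix $0<\lambda\le1/(48k)$. We show that $\mathbb Ee^{E_j}\le1$ for each of

$$\begin{aligned}E_1&=\lambda(h_1^{\rm in}-h_1^{\rm out})-6\lambda^2V,\\E_2&=\lambda(h_2^{\rm in}-h_2^{\rm out})-12\lambda^2V,\\E_3&=\lambda(h_3^{\rm out}-h_3^{\rm in})-48\lambda^2V.\end{aligned}$$

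For $E_1$, apply (9) to $\mathcal N$ and $h_1$, for which $g^{\rm in}\le6V$.

For $E_2$, use the rule that keeps $\mathcal A(S)$ and then the nearest violator of $\mathcal N(\mathcal A(S))$ in $S$, if there is one. This is a greedy scan, so it is regular. By Lemma 1(i), it has $k+1$ points exactly when $D=1$. It therefore determines $h_2$, and $g\le6+6(k+1)D$. Thus $g^{\rm in}\le12V$, and (9) applies.

For $E_3$, use the regular rule $\mathcal N\cup\mathcal A$. It determines $h_3$ and $I$, and it has at most $2k$ points when $I=1$. Apply (10) with parameter $2\lambda$ to $h=h_3/2+24\lambda kI\in[0,1]$. Here $g\le6+12kI$, so the exponent in (10) is at least

$$\lambda(h_3^{\rm out}-h_3^{\rm in})+48\lambda^2k(I^{\rm out}-I^{\rm in})-24\lambda^2N-48\lambda^2kI^{\rm out}.$$

The terms in $I^{\rm out}$ cancel, and $kI^{\rm in}\le N\bar k^*$. So this expression is at least $E_3$.

By convexity, $\mathbb Ee^{(E_1+E_2+E_3)/3}\le1$. Deleting a point outside $\mathcal A$ does not change $\tilde\ell$, so $|\tilde\ell^{\rm out}-N\mathcal R_{gen}|\le k$. Therefore

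$$\mathbb E\exp\{\lambda N\Delta/3-22\lambda^2V\}\le e^{\lambda k/3}\le e^{1/144}.$$

Take $\lambda=\min\{\epsilon/(132(1+m)),\,1/(48k)\}$. On the event $\{\Delta\ge\epsilon,\ \bar k^*\le m\}$, the exponent is at least $\lambda N\epsilon/6$. Markov's inequality, together with the same argument for one minus the loss, gives (7). □

### 6.7. Proof of Theorem 4

*Proof.* **The kernel.** The inputs are the *sites* $1,\dots,N^2$ and two *hubs* $v_\pm$. Let $\boldsymbol a,\boldsymbol b$ be orthonormal. Let $\boldsymbol e_1,\dots,\boldsymbol e_{N^2}$ be orthogonal to both, with $\langle\boldsymbol e_i,\boldsymbol e_j\rangle=\rho^{|i-j|}$, where $0<\rho<1/4$ is chosen below. Define

$$\boldsymbol\phi(j)=\frac{\boldsymbol a+\boldsymbol e_j}{\sqrt2},\qquad\boldsymbol\phi(v_\pm)=\frac{\boldsymbol a\pm\boldsymbol b}{\sqrt2}.$$

These are linearly independent unit vectors with inner products in $[0,1]$. A site is closer to every other site than to a hub, and the distance between sites increases with $|i-j|$. So a point is the nearest neighbor of at most two sites and two hubs, and $\gamma\le4$. We need two facts about the NNK solution.

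*Fact 1: if both hubs are candidates, then $\hat k\le4$.* A query equal to a candidate has one neighbor. Otherwise the query is a new site $j$. Let $j_-<j<j_+$ be the adjacent candidate sites, and put $p=\rho^{j-j_-}$ and $q=\rho^{j_+-j}$, using zero when a side is empty. Give $j_\pm$ the weights

$$\theta_-=\frac{p(1-q^2)}{1-p^2q^2},\qquad\theta_+=\frac{q(1-p^2)}{1-p^2q^2},$$

both in $[0,\rho]$, and give each hub the weight $(1-\theta_--\theta_+)/2$. The residual $(\boldsymbol e_j-\theta_-\boldsymbol e_{j_-}-\theta_+\boldsymbol e_{j_+})/\sqrt2$ is orthogonal to every candidate, so this solves (1). In this case the hubs carry more than half of the total weight.

*Fact 2: suppose a new site has $N-1$ distinct candidates, at most one of which is a hub. Then the classifier takes their unweighted majority vote.* At $\rho=0$, all off-diagonal kernel values involved equal $1/2$, and the least squares weights all equal $1/N$. Since $N-1$ is odd, the majority is strict. There are finitely many configurations, so by continuity the weights stay positive and the decisions stay the same for all small $\rho>0$. Fix such a $\rho$.

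**Part (a).** Give each hub probability $(\log N)/N$ and spread the remaining mass uniformly over the sites. Let the labels be independent fair bits, so that $\mathcal R_{gen}=1/2$. The probability that $N-1$ draws miss some hub is at most $2e^{-(N-1)(\log N)/N}\le3/N$. By Fact 1, $\mathbb E[\hat k]\le4+3=7$.

Now consider the event that no hub is drawn, all inputs are distinct, and exactly $N/2$ labels equal one. Its probability is at least

$$\Big(1-\frac{2\log N}N\Big)^N\cdot\frac12\cdot\binom N{N/2}2^{-N}\ge cN^{-5/2}.$$

On this event, each deleted label is in the minority among the remaining labels. By Fact 2, $\mathcal R_{loo}=1$.

**Part (b).** Give each hub probability $1/N$ and label zero. Spread the remaining mass uniformly over the sites, all with label one. With probability bounded below, each hub is drawn exactly once and the other inputs are distinct. Work on this event.

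Since $k=N-1$, no LOO query is truncated. By Fact 1, each of the $N-2$ training sites has degree at most four and is misclassified. Hence $\bar k^*\le6$ and $\mathcal R_{loo}\ge1-2/N$.

A fresh site not in the sample discards its farthest training point, which is a hub. By Fact 2, it is classified correctly. A fresh query at a sampled site is also classified correctly. Thus $\mathcal R_{gen}\le2/N$, and $\Delta\ge1-4/N$. □
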